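# The Minimax Lower Bound Under Approximate Sparsity, One Confounder at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Bradic, Chernozhukov, Newey and Zhu that a regression slope cannot be estimated at the root-n rate unless one of two sparse approximation indices exceeds 1/2. The proof moves a hidden confounder into the observed covariates one coordinate at a time, and each move is controlled by the variance of an average. It needs no prior on sparse vectors, no determinant, and no distribution for the overlap of two supports. The resulting bound holds in finite samples and improves the known rate when the two indices are unequal and below 1/2. A separate upper bound shows that the improved rate is attained and that our restriction on the growth exponent of the dimension cannot be relaxed.

## 1 Introduction

Adjusting for covariates is the usual way to remove confounding from a regression slope. When the covariates are numerous and the relevant ones are unknown, weak confounders can escape notice and still bias the slope. Bradic, Chernozhukov, Newey and Zhu (2019), henceforth BCNZ, quantified this effect. Suppose that the outcome and treatment regressions can be approximated with $s$ covariates at rates $s^{-\xi_1}$ and $s^{-\xi_2}$. Their main theorem says that root-n consistency requires

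$$\bar\xi:=\max\{\xi_1,\xi_2\}>1/2. \tag{1.1}$$

More precisely, with $n$ observations, $p$ covariates and $\bar\xi\le 1/2$, a uniformly valid confidence interval has worst-case expected length at least of order

$$(\ln p/n)^{2\bar\xi/(2\bar\xi+1)}. \tag{1.2}$$

This remains true when length is evaluated only on a much sparser submodel. We give a simpler proof of this theorem.

The established method places a prior on $k$-sparse vectors and bounds the second moment of the likelihood ratio of the mixture. This is the method of Ingster and Suslina (2003), used for regression by Ingster et al. (2010), Verzelen (2012), and Cai and Guo (2017). Related constructions appear in Ren et al. (2015) and, recently, Xie and Huang (2026). The proof in BCNZ evaluates the cross moment of two likelihood ratios through a determinant formula of Cai and Guo. It then averages over the hypergeometric overlap of two supports, using Hoeffding's comparison of sampling with and without replacement. Even the textbook argument for a sparse normal mean has this overlap step (Rigollet and Hütter, 2023).

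We need neither calculation. Fix a confidence interval and start from a model whose confounder is unobserved. Transfer a $1/k$ share of the confounder's variance to one observed covariate. The likelihood ratios for the different choices of covariate are uncorrelated, so some choice raises the probability of covering zero by very little. After $k$ transfers the confounder is fully observed and the slope is zero. The interval must therefore have covered zero often in the starting model, where the slope is positive. The whole proof is Appendix A, and its only computation is a scalar Gaussian integral.

The ingredients are classical. Changing one component at a time is the hybrid argument, familiar from Lindeberg (1922) and Goldwasser and Micali (1984). Averaging uncorrelated likelihood ratios is the standard treatment of a single signal in an unknown location (Ingster and Suslina, 2003). Keeping the marginal law of the responses fixed follows Verzelen (2012), Cai and Guo (2017), and BCNZ. The passage from testing to interval length is as in Low (1997). Our contribution is to observe that $k$ applications of the single-signal bound already give the full $k$-sparse bound, including the factor $\ln(1+p/k^2)$. We have not seen this argument used for the problem.

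The statement of the theorem needs some care, because it has appeared in two forms.

- Theorem 1 of the earlier version of BCNZ assumes $n\lesssim p\ln p$. Under that condition alone the conclusion is false. We show that intervals of length $O(n^{-1/2})$ exist when $p=2n$.
- Theorem 3.1 of the current revision assumes $n\lesssim\sqrt p\,\ln p$ and $\xi_1,\xi_2>0$, and bounds the estimation risk.

We prove (1.2), for both interval length and risk, whenever $n\lesssim p^\beta\ln p$ with $\beta<\bar\xi+1/2$. This contains the revised theorem. For $\bar\xi\le1/2$ it is exactly the range of $\beta$ on which the conclusion of the earlier theorem holds. Our comparison of proofs refers to the earlier version. The revision also describes its proof as based on a prior, but places it in a supplement that we have not examined.

Our subject is the necessity of (1.1). We establish sufficiency only in the Gaussian model of the lower bound. For estimators under general designs see BCNZ and Liu et al. (2023).

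Section 2 sets out the model. Section 3 states the lower bounds, and Section 4 shows that they are sharp. The proofs for Section 3 do not use Section 4.

## 2 The Regression Slope

We use the model of BCNZ. The data are $n$ independent copies of $(Y,D,Z)$, with $Z\in\mathbb R^p$.

**ASSUMPTION 1:** *The variables $Z\sim N(0,I_p)$, $u\sim N(0,\sigma_u^2)$ and $\varepsilon\sim N(0,\sigma_\varepsilon^2)$ are independent, and*
$$Y=D\theta+Z'\gamma+\varepsilon,\qquad D=Z'\pi+u .$$

The parameter is $\lambda=(\theta,\gamma,\pi,\sigma_u^2,\sigma_\varepsilon^2)$ and the target is $\theta$. Lower bounds here carry over to every larger model. In particular they apply to an average derivative in $D$, which equals $\theta$ under Assumption 1.

## 3 Lower Bounds on Convergence Rates

### 3.1 Approximate Sparsity

For $C>0$ and $\xi\ge0$ let
$$\mathcal M_{C,\xi}=\Big\{v\in\mathbb R^p:\ \min_{\|w\|_0\le t}\|v-w\|_2\le Ct^{-\xi}\ \text{ for all integers }t\ge1\Big\}.$$
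Fix $C_1,C_2>0$, $M\ge2$ and $\xi_1,\xi_2\ge0$. Write $\underline\xi=\min\{\xi_1,\xi_2\}$ and
$$\Lambda=\Lambda_{\xi_1,\xi_2}=\big\{\lambda:\ \theta\in\mathbb R,\ \gamma\in\mathcal M_{C_1,\xi_1},\ \pi\in\mathcal M_{C_2,\xi_2},\ \sigma_u^2,\sigma_\varepsilon^2\in[M^{-1},M]\big\}.$$
Let $\Lambda_0$ be the subset on which $\gamma=\pi=0$. It lies in $\Lambda_{\xi_1',\xi_2'}$ for every pair of indices.

Fix $\alpha\in(0,1/2)$. For $\Lambda'\subseteq\Lambda$ define
$$\mathcal L(\Lambda',\Lambda)=\inf_{CI}\sup_{\lambda\in\Lambda'}E_\lambda|CI|,\qquad \mathcal R(\Lambda)=\inf_{\hat\theta}\sup_{\lambda\in\Lambda}E_\lambda|\hat\theta-\theta|.$$
The first infimum is over intervals that cover $\theta$ with probability at least $1-\alpha$ at every point of $\Lambda$.

### 3.2 Lower Bounds Under Approximate Sparsity

The basic bound places no restriction on $n$ or $p$.

**THEOREM 1:** *Suppose that Assumption 1 holds. For an integer $1\le k\le\sqrt p$ put $r_k=\sqrt{(k/n)\ln(1+p/k^2)}$. Then*
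$$\min\{\mathcal L(\Lambda_0,\Lambda),\,\mathcal R(\Lambda)\}\ \ge\ c\,\min\{k^{-\xi_1},r_k\}\,\min\{k^{-\xi_2},r_k\},$$
*where $c>0$ depends only on $\alpha$, $C_1$ and $C_2$.*

Rates follow by choosing $k$.

**ASSUMPTION 2:** *There are $\kappa_1,\kappa_2,\beta>0$ such that $\kappa_1\ln p\le n\le\kappa_2\,p^\beta\ln p$ for all large $n$.*

**COROLLARY 2:** *Suppose that Assumptions 1 and 2 hold. There is $c>0$, depending only on $\alpha,C_1,C_2,\xi_1,\xi_2,\kappa_1,\beta$, such that for all large $n$ and all $\xi_1'\ge\xi_1$, $\xi_2'\ge\xi_2$, both $\mathcal L(\Lambda_{\xi_1',\xi_2'},\Lambda)$ and $\mathcal R(\Lambda)$ are at least*

*i) $c\,(\ln p/n)^{2\bar\xi/(2\bar\xi+1)}$, if $\beta<\bar\xi+1/2$;*

*ii) $c\,(\ln p/n)^{(\xi_1+\xi_2)/(2\underline\xi+1)}$, if $\beta<\underline\xi+1/2$.*

Part i) is the theorem of BCNZ. When $\bar\xi\le1/2$ the bound is of larger order than $n^{-1/2}$. It does not involve $(\xi_1',\xi_2')$, so a valid interval cannot adapt to greater sparsity.

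Part ii) also applies under the hypotheses of the revised theorem, where $\beta=1/2$ and $\underline\xi>0$. Its exponent is strictly smaller when $\underline\xi<\bar\xi<1/2$, because
$$(\xi_1+\xi_2)(2\bar\xi+1)-2\bar\xi(2\underline\xi+1)=(\bar\xi-\underline\xi)(2\bar\xi-1).$$
For $(\xi_1,\xi_2)=(1/8,1/4)$, for example, the exponent falls from $1/3$ to $3/10$.

## 4 Estimation and Inference

We now show that the lower bounds are sharp, using an estimator that exploits the known covariance of $Z$. It combines double selection (Belloni et al., 2014) with unbiased estimation of quadratic forms, in the spirit of Dicker (2014) and Verzelen and Gassiat (2018).

Take four disjoint subsamples of size $\lfloor n/4\rfloor$, with averages $\mathbb E_1,\dots,\mathbb E_4$. The class $\Lambda$ leaves $\theta$ and the largest entries of $\gamma$ and $\pi$ unbounded, so we begin with a pilot fit. Choose coefficients and indices $j_1,j_2$ to minimize $\mathbb E_1[\tilde Y^2]$ and $\mathbb E_1[\tilde D^2]$, where
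$$\tilde Y=Y-\tilde\theta D-\tilde\gamma Z_{j_1},\qquad \tilde D=D-\tilde\pi Z_{j_2}.$$
For a threshold $\tau\ge0$ let
$$\hat S=\{j_1,j_2\}\cup\big\{j:\ \max(|\mathbb E_2[Z_j\tilde Y]|,\,|\mathbb E_2[Z_j\tilde D]|)\ge\tau\big\}.$$
The estimator is
$$\hat\theta=\tilde\theta+\frac{\hat Q(\tilde Y)}{\hat Q(\tilde D)},\qquad \hat Q(V)=\mathbb E_3[V\tilde D]-\sum_{j\in\hat S}\mathbb E_3[Z_jV]\,\mathbb E_4[Z_j\tilde D].$$

**THEOREM 3:** *Suppose that Assumption 1 holds, $p\to\infty$ and $\ln p=o(n)$. The following hold uniformly over $\Lambda$.*

*i) If $\tau=0$ and $p=o(n^2)$, then $\hat\theta-\theta=O_p(n^{-1/2}+\sqrt p/n)$.*

*ii) If $\tau=K\sqrt{\ln p/n}$ for a sufficiently large $K=K(C_1,C_2,M)$, then*
$$\hat\theta-\theta=\begin{cases}O_p\big((\ln p/n)^{(\xi_1+\xi_2)/(2\underline\xi+1)}\big),&0<\bar\xi<1/2,\\[2pt] O_p\big(n^{-1/2}+(\ln p/n)^{2\bar\xi/(2\bar\xi+1)}\big),&\bar\xi>1/2.\end{cases}$$

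A uniform rate $O_p(\rho_n)$ yields a valid interval $\hat\theta\pm C\rho_n$, so that $\mathcal L(\Lambda,\Lambda)=O(\rho_n)$. This has three consequences.

First, the restriction on $\beta$ in Corollary 2 i) is necessary. Let $\bar\xi\le1/2$ and $\beta\ge\bar\xi+1/2$, and take
$$p=n+\big\lceil (n/\ln n)^{2/(2\bar\xi+1)}\big\rceil .$$
Then $n<p=o(n^2)$ and Assumption 2 holds. Theorem 3 i) gives
$$\mathcal L(\Lambda,\Lambda)=O\big(n^{-1/2}+n^{-2\bar\xi/(2\bar\xi+1)}(\ln n)^{-1/(2\bar\xi+1)}\big),$$
which is of smaller order than (1.2). For $\beta=1$, the choice $p=2n$ is already a counterexample. The proof in the earlier version of BCNZ treats $\ln(p/k^2)$ as $\ln p$, which its hypotheses do not permit.

Second, when $0<\bar\xi<1/2$ and $\ln p=o(n)$, the rate in Corollary 2 ii) is the minimax rate for interval length.

Third, suppose that $n^{1+\eta}\le p\le n^B$ for constants $\eta,B>0$. Then a uniformly root-n consistent estimator on $\Lambda$ exists if and only if (1.1) holds. Sufficiency is Theorem 3 ii). For necessity, note that $\Lambda\supseteq\Lambda_{1/2,1/2}$ when $\bar\xi\le1/2$, and apply Corollary 2 i) to $\Lambda_{1/2,1/2}$ with $\beta=1/(1+\eta)$.

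## A Proofs for Section 3

Fix $a,b>0$ and an integer $1\le k\le p$. Let $G,e_1,e_2,Z_1,\dots,Z_p$ be independent standard normal variables. For $S\subseteq\{1,\dots,p\}$ with $|S|\le k$ put
$$H=\sum_{j\in S}Z_j+\sqrt{k-|S|}\;G,\qquad Y=aH+e_1,\qquad D=bH+e_2 .$$
Let $P_S$ be the law of $n$ independent copies of $(Y,D,Z)$, with expectation $E_S$. The confounder $H$ is hidden when $S=\emptyset$ and is a function of $Z$ when $|S|=k$.

**Lemma A.1.** *If $|S|<k$, then for every event $A$ there is $j\notin S$ such that*
$$P_{S\cup\{j\}}(A)\le P_S(A)+\sqrt{\frac{(1+a^2+b^2)^n-1}{p-|S|}} .$$

*Proof.* Consider one observation and let $T=(Y,D,Z_S)$. The law of $T$ is the same under $P_S$ and $P_{S\cup\{j\}}$, because in both cases $H-\sum_{l\in S}Z_l$ is $N(0,k-|S|)$ and independent of $(Z_S,e_1,e_2)$.

Under $P_S$, given $T$, the covariates outside $S$ are independent standard normals. Under $P_{S\cup\{j\}}$ the only change is that $Z_j\mid T\sim N(\mu,v)$, where $\mu=\mu(T)\sim N(0,1-v)$ and $v$ does not depend on $j$. Conditioning on $G$ as well can only reduce this variance, so
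$$v\ge\operatorname{Var}(Z_j\mid aZ_j+e_1,\ bZ_j+e_2)=(1+a^2+b^2)^{-1}.$$

Write $\phi_{\mu,v}$ for the $N(\mu,v)$ density. The likelihood ratio for one observation is $\phi_{\mu,v}(Z_j)/\phi_{0,1}(Z_j)$. Completing the square, its second moment under $P_S$ is
$$E\int\frac{\phi_{\mu,v}^2}{\phi_{0,1}}=\frac{E\exp\{\mu^2/(2-v)\}}{\sqrt{v(2-v)}}=\frac{\sqrt{(2-v)/v}}{\sqrt{v(2-v)}}=\frac1v .$$
Thus $L_j=dP_{S\cup\{j\}}/dP_S$ has mean one and variance $v^{-n}-1$.

Given $T_1,\dots,T_n$, the $L_j$ depend on distinct covariates, so under $P_S$ they are conditionally independent with conditional mean one. Hence they are uncorrelated. With $\bar L$ their average over $j\notin S$, the Cauchy–Schwarz inequality gives
$$\frac1{p-|S|}\sum_{j\notin S}P_{S\cup\{j\}}(A)-P_S(A)=E_S[(\bar L-1)1_A]\le\sqrt{\frac{v^{-n}-1}{p-|S|}} .$$
Some term of the sum is no larger than the average. ∎

**Proof of Theorem 1.** Let $\delta=1/2-\alpha$ and $c_0=\min\{\delta/2,C_1,C_2\}$. Define $a$ and $b$ by
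$$a\sqrt k=c_0\min\{k^{-\xi_1},r_k\},\qquad b\sqrt k=c_0\min\{k^{-\xi_2},r_k\}.$$
Since $2c_0^2\le1$,
$$(1+a^2+b^2)^n\le e^{n(a^2+b^2)}\le(1+p/k^2)^{2c_0^2}\le1+2c_0^2\,p/k^2 .$$
Also $p-|S|\ge p-\sqrt p+1\ge p/2$ when $|S|<k$. The square root in Lemma A.1 is therefore at most $2c_0/k\le\delta/k$. Applying the lemma $k$ times, starting from $\emptyset$, shows that for every event $A$ there is a set $S$ with
$$|S|=k\qquad\text{and}\qquad P_\emptyset(A)\ge P_S(A)-\delta. \tag{A.1}$$

When $|S|=k$, the law $P_S$ has $\theta=0$, $\gamma=a1_S$, $\pi=b1_S$ and $\sigma_u^2=\sigma_\varepsilon^2=1$. The best $t$-term approximation to $\gamma$ has error zero for $t\ge k$. For $t<k$ its error is at most $a\sqrt k\le C_1k^{-\xi_1}\le C_1t^{-\xi_1}$. The same reasoning applies to $\pi$, so this law belongs to $\Lambda$.

Under $P_\emptyset$, the pair $(Y,D)$ is independent of $Z$, so $\gamma=\pi=0$. Regressing $Y$ on $D$ gives
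$$\theta=\theta_*:=\frac{kab}{1+kb^2},\qquad \sigma_u^2=1+kb^2,\qquad \sigma_\varepsilon^2=1+\frac{ka^2}{1+kb^2}.$$
Since $ka^2,kb^2\le1$, both variances lie in $[1,2]$. Thus this law belongs to $\Lambda_0$, and $\theta_*\ge kab/2$.

Let $CI$ be valid on $\Lambda$. Taking $A=\{0\in CI\}$ in (A.1) gives $P_\emptyset(0\in CI)\ge1-\alpha-\delta$. Also $P_\emptyset(\theta_*\in CI)\ge1-\alpha$. The interval therefore contains both points with probability at least $1-2\alpha-\delta=\delta$, and
$$E_\emptyset|CI|\ge\delta\theta_* .$$

For an estimator $\hat\theta$, take $A=\{\hat\theta<\theta_*/2\}$ in (A.1). Then
$$E_\emptyset|\hat\theta-\theta_*|+E_S|\hat\theta|\ge\frac{\theta_*}2\{P_\emptyset(A)+P_S(A^c)\}\ge\frac{\theta_*}2(1-\delta)\ge\frac{\theta_*}4,$$
so $\mathcal R(\Lambda)\ge\theta_*/8$. Both bounds of the theorem follow with $c=\delta c_0^2/8$. ∎

**Proof of Corollary 2.** Let $\zeta=\bar\xi$ in part i) and $\zeta=\underline\xi$ in part ii). Put
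$$N=n/\ln p,\qquad k=\lceil N^{1/(2\zeta+1)}\rceil,\qquad \eta=1-2\beta/(2\zeta+1)\in(0,1).$$
Since $N\ge\kappa_1$, we have $k\le CN^{1/(2\zeta+1)}$ with $C=C(\kappa_1,\zeta)$. Assumption 2 then gives $k^2=O(p^{1-\eta})$ and $p\to\infty$. So for large $n$ we have $k\le\sqrt p$ and $\ln(1+p/k^2)\ge(\eta/2)\ln p$, whence
$$r_k^2\ge(\eta/2)\,k/N\ge(\eta/2)\,k^{-2\zeta}.$$
The product of minima in Theorem 1 is thus at least $(\eta/2)k^{-2\bar\xi}$ in part i), and at least $(\eta/2)k^{-\xi_1-\xi_2}$ in part ii). The result follows from $k\le CN^{1/(2\zeta+1)}$ and $\Lambda_0\subseteq\Lambda_{\xi_1',\xi_2'}$. ∎

## B Proofs for Section 4

Constants $c,C>0$ and all probability statements are uniform over $\Lambda$. Expectations involving $\tilde Y$ and $\tilde D$ hold the pilot fit fixed.

We use Bernstein's inequality in the following form (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3). If $U$ and $V$ are centered Gaussian variables with variances at most $B$, then an average $\mathbb E$ over $m$ independent copies satisfies
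$$P(|\mathbb E[UV]-E[UV]|>x)\le2e^{-c(B)mx^2},\qquad 0<x\le1. \tag{B.1}$$

**Lemma B.1.** *If $\ln p=o(n)$, then $E\tilde Y^2+E\tilde D^2+|\tilde\theta-\theta|\le C$ with probability approaching one.*

*Proof.* For each $j$, transform $(Y,D,Z_j)$ linearly to a standard normal vector. By (B.1), with probability at least $1-Cpe^{-cn}$, every entry of all $p$ sample second moment matrices is within $1/6$ of the corresponding entry of $I_3$. On this event
$$\tfrac12EV^2\le\mathbb E_1[V^2]\le\tfrac32EV^2$$
for every $j$ and every $V$ in the span of $(Y,D,Z_j)$.

Let $j$ index the largest entry of $\gamma$ in absolute value. By the minimizing property of $\tilde Y$,
$$E\tilde Y^2\le3E(Y-\theta D-\gamma_jZ_j)^2\le3(M+C_1^2).$$
Likewise $E\tilde D^2\le3(M+C_2^2)$. Finally, $\tilde Y$ equals $(\theta-\tilde\theta)u$ plus a variable independent of $u$, so $(\theta-\tilde\theta)^2\le M\,E\tilde Y^2$. ∎

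**Proof of Theorem 3.** Work on the event of Lemma B.1 and condition on the first two subsamples. Let $V\in\{\tilde Y,\tilde D\}$. Then $\|E[ZV]\|_2^2\le EV^2\le C$. Also $\operatorname{Var}(ZV)\preceq CI_p$, since $E[(w'Z)^2V^2]\le3EV^2$ for unit vectors $w$.

For independent random vectors $x,y$ with means $m_x,m_y$ and covariances $\Sigma_x,\Sigma_y$,
$$\operatorname{Var}(x'y)=m_y'\Sigma_xm_y+m_x'\Sigma_ym_x+\operatorname{tr}(\Sigma_x\Sigma_y).$$
Hence $\hat Q(V)$ has variance at most $C(1/n+|\hat S|/n^2)$. Its mean is the partial covariance of $V$ and $\tilde D$ given $Z_{\hat S}$. Since $j_1,j_2\in\hat S$,
$$E\hat Q(\tilde D)=\sigma_u^2+\sum_{j\notin\hat S}\pi_j^2\ge\frac1M,\qquad E\hat Q(\tilde Y)=(\theta-\tilde\theta)\,E\hat Q(\tilde D)+\sum_{j\notin\hat S}\gamma_j\pi_j .$$
Whenever $|\hat S|=o(n^2)$, it follows that
$$\hat\theta-\theta=\frac{\hat Q(\tilde Y)-(\theta-\tilde\theta)\hat Q(\tilde D)}{\hat Q(\tilde D)}=O_p\Big(\frac1{\sqrt n}+\frac{|\hat S|^{1/2}}n+\sum_{j\notin\hat S}|\gamma_j\pi_j|\Big). \tag{B.2}$$
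If $\tau=0$ then $\hat S=\{1,\dots,p\}$, which proves part i).

For part ii), (B.1) shows that for large $K$, with probability approaching one, all $2p$ averages defining $\hat S$ are within $\tau/2$ of their means. On this event the bound $\|E[ZV]\|_2^2\le C$ gives $|\hat S|\le2+C/\tau^2=O(n)$. For $j\notin\hat S$ the two means are $\pi_j$ and $\gamma_j+(\theta-\tilde\theta)\pi_j$. Both are at most $3\tau/2$ in absolute value, so $|\gamma_j|,|\pi_j|\le C\tau$.

If $v\in\mathcal M_{C,\xi}$, its $j$th largest absolute entry satisfies $(j-t)|v|_{(j)}^2\le C^2t^{-2\xi}$ for $1\le t<j$. Taking $t=\lfloor j/2\rfloor$ gives $|v|_{(j)}\le C'j^{-\xi-1/2}$ for $j\ge2$. Since $\tau\le1$ for large $n$, the rearrangement inequality yields
$$\sum_{j\notin\hat S}|\gamma_j\pi_j|\le C\sum_{j\ge1}\min\{\tau,j^{-\underline\xi-1/2}\}\,\min\{\tau,j^{-\bar\xi-1/2}\}.$$

If $0<\bar\xi<1/2$, split the last sum at $J=\tau^{-2/(2\underline\xi+1)}$. It is at most
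$$C\big(\tau J^{1/2-\bar\xi}+J^{-\xi_1-\xi_2}\big)=2C\tau^{2(\xi_1+\xi_2)/(2\underline\xi+1)},$$
and this dominates $n^{-1/2}$.

If $\bar\xi>1/2$, split it at $J=\tau^{-2/(2\bar\xi+1)}$. It is at most
$$C\big(\tau^2J+\tau J^{1/2-\bar\xi}\big)=2C\tau^{4\bar\xi/(2\bar\xi+1)}.$$
Substitution in (B.2) proves part ii). ∎

## References

Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*, 81:608–650.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019, with later revisions). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*, 45:615–646.

Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika*, 101:269–284.

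Goldwasser, S. and Micali, S. (1984). Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ingster, Yu. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554.

Ren, Z., Sun, T., Zhang, C.-H., and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Annals of Statistics*, 43:991–1026.

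Rigollet, P. and Hütter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6:38–90.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. arXiv:2605.21360.
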